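\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{vignette}{Vignette}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\SUP}{\mathrm{SUP}}
\newcommand{\WS}{\mathrm{WS}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\hp}{\alpha^{\mathrm{hp}}}
\newcommand{\eps}{\varepsilon}

\title{How Kernel Rank Determines the Approximation Factor in\\ Interactive BP and Weakly Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In interactive maximization, a learner builds a set one irrevocable item at a time, and the unknown marginal gains lie in a known kernel space. Narang, Sadeghi, Ratliff, Fazel and Bilmes obtain sublinear regret against the approximation factors of offline algorithms. We determine how far these factors can be raised when the kernel has rank $d$ and computation is unrestricted. The best factor that permits sublinear regret with high probability is exactly $1-\kappa_f(1-1/d)^d$ for submodular objectives of curvature $\kappa_f$, exactly $(1-\kappa^g)/(1-\kappa^g/d)$ for supermodular objectives of curvature $\kappa^g$, and exactly $1-(1-1/d)^{\gamma d}$ for objectives with submodularity ratio $\gamma$. For submodular plus supermodular (BP) objectives with separate feedback, expected regret has three regimes. The factor $\min\{1-\kappa_f/e,1-\kappa^g\}$ can be raised by $\Theta(1/d)$ if $\kappa^g\le\kappa_f/e$, by $\Theta(1/\sqrt d)$ if $\kappa_f/e<\kappa^g<1$, and by exactly $1/d$ if $\kappa^g=1$. All impossibility results hold even without noise.
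\end{abstract}

\section{Introduction}

A recommender cannot take back a movie that a user has watched, and an active learner cannot return a label it has bought. Each builds a set while it is still learning what the set is worth. Chen, Krause and Karbasi~\cite{CKK} modeled this by a submodular objective whose marginal gains belong to a reproducing kernel Hilbert space (RKHS). Narang et al.~\cite{NSRFB} extended the model to objectives with complementarities: sums $h=f+g$ of a submodular and a supermodular function, called BP functions, and weakly submodular functions.

After $T$ rounds the learner holds a set $S_T$ and is judged by its $\alpha$-regret,
\[
\mathcal R_\alpha=\alpha\,\OPT-h(S_T),\qquad \OPT=\max_{|S|\le T}h(S).
\]
The bounds of~\cite{NSRFB} are of order $d_{\mathrm{eff}}\sqrt T$, where the effective dimension $d_{\mathrm{eff}}$ is at most the rank of the kernel. Their factor $\alpha$ is that of an offline algorithm and does not depend on the kernel.

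Offline factors reflect limits on computation. An interactive learner also lacks information: to find out whether a group of items remains valuable deep into the selection, it may have to spend much of its budget on that group. A low-rank kernel limits how often it can be surprised in this way. We ask for the best factor that the available information permits.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
& & \multicolumn{2}{c}{Best factor at rank $d\ge2$ (this paper)}\\
Objective & Factor in~\cite{NSRFB} & High probability & Expectation\\
\midrule
Submodular & $1-\kappa_f/e$ & $1-\kappa_f(1-1/d)^d$ & $+\,\Theta(1/d)$\\
Supermodular, $\kappa^g<1$ & $1-\kappa^g$ & $(1-\kappa^g)/(1-\kappa^g/d)$ & $+\,\Theta(1/\sqrt d)$\\
Weakly submodular & $1-e^{-\gamma}$ & $1-(1-1/d)^{\gamma d}$ & not determined\\
BP, $\kappa^g\le\kappa_f/e$ & $1-\kappa_f/e$ & $+\,\Theta(1/d)$ & $+\,\Theta(1/d)$\\
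BP, $\kappa_f/e<\kappa^g<1$ & $1-\kappa^g$ & $+\,\Theta(1/d)$ & $+\,\Theta(1/\sqrt d)$\\
BP, $\kappa^g=1$ & $0$ & $0$ & $1/d$\\
\bottomrule
\end{tabular}
\caption{An entry beginning with $+$ is the excess over the factor in~\cite{NSRFB}. Modular classes are excluded. The weakly submodular row assumes no bound on the generalized curvature.}
\label{tab}
\end{table}

\subsection{Contributions}

Table~\ref{tab} summarizes the answer. We first determine the high-probability factor exactly, at every rank, for three classes (Theorem~\ref{thm:exact}). For arbitrary monotone submodular functions it is $3/4$ at rank two and $19/27$ at rank three. Thus the rank takes the place of the cardinality $k$ in the classical bound $1-(1-1/k)^k$~\cite{NWF}. The optimal learner follows the best set of an optimistic hypothesis until the data contradict it. The same idea improves on $1-e^{-\gamma}$ for any kernel of small information gain (Proposition~\ref{prop:general}).

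We then treat expected regret, the criterion of~\cite{NSRFB}, for general BP objectives (Theorem~\ref{thm:bp}). The two parts of the objective now behave differently. For complementarities, testing about $\sqrt d$ random candidate sets gains order $1/\sqrt d$, and this is optimal. For diminishing returns, randomization gains only order $1/d$. This is our main lower bound. It embeds a code-breaking game with exponentially many candidates in a $d$-dimensional space of set functions.

\subsection{Background and Other Related Work}

The offline factors $1-\kappa_f/e$, $1-\kappa^g$ and $1-e^{-\gamma}$ are optimal for algorithms that make polynomially many value queries~\cite{SVW,BB,DK,HFWK}. These hardness results do not constrain a learner that knows a $d$-dimensional space containing the objective and may compute freely. Lower bounds for kernel and linear bandits~\cite{MS,Jin} concern additive regret. So do those for submodular bandits in which a new set is played in every round~\cite{TJJ}. Interactive set cover~\cite{GB} also has a class of candidate objectives, but it minimizes the cost of reaching a target. We know of no earlier result that determines the approximation factor as a function of the kernel rank.

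Several of our tools are borrowed. Optimism with a dimension bound on the number of surprises appears in~\cite{APS,RVR,WVR}. Our learners move along the multilinear extension, as continuous greedy does~\cite{CCPV}. The distortion weights come from~\cite{Feldman,HFWK} and were applied to BP functions in~\cite{Liu,NSRFB}. Hard functions that agree near symmetric points underlie Vondr\'ak's symmetry gap~\cite{Vondrak}, and adding a modular term to control curvature follows~\cite{SVW}. Our count of code-breaking queries is a continuous version of the counting bound for Mastermind~\cite{Chvatal}.

\section{Problem Formulation}

The learner knows the horizon $T$ and a finite ground set $V$ with $|V|\ge T$. In round $t$ it adds an item $v_t\notin S_{t-1}$ to its set and observes $h(v_t\mid S_{t-1})$ plus noise, where $h(A\mid S)=h(A\cup S)-h(S)$. The noise is i.i.d., centered and $1$-sub-Gaussian. Our lower bounds hold for every such noise law, including zero noise.

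All objectives are monotone and normalized. We write $\beta=1-\kappa^g$ and consider four classes, whose parameters are known.
\begin{itemize}
\item $\SM$: submodular $f$ with $f(v\mid V\setminus v)\ge(1-\kappa_f)f(v)$ for all $v$.
\item $\SUP$: supermodular $g$ with $g(v)\ge\beta\,g(v\mid V\setminus v)$ for all $v$.
\item $\WS$: functions $h$ with $\sum_{v\in A\setminus S}h(v\mid S)\ge\gamma\,h(A\mid S)$ for all $A,S$.
\item $\BP$: sums $f+g$ with $f\in\SM$ and $g\in\SUP$. Feedback is \emph{separate}: each round gives a noisy gain of $f$ and a noisy gain of $g$.
\end{itemize}
For $\SM$ and $\BP$ the learner is given $l_1(S)=\sum_{v\in S}f(v\mid V\setminus v)$, as in~\cite[Assumption 2]{NSRFB}. The function $f_1=f-l_1$ is monotone submodular, and $l_1\ge(1-\kappa_f)f$.

\begin{assumption}\label{ass}
The learner knows a kernel on the pairs $(S,v)$ with $v\notin S$. It has rank at most $d$ and diagonal entries at most $1$. The gain function $(S,v)\mapsto h(v\mid S)$ has RKHS norm at most $1$. For $\BP$ we require this of $f$ and of $g$.
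\end{assumption}

In~\cite{NSRFB} the norm bound is stated only for the sum. One of the two parts is zero in each of our hard instances, so the lower bounds hold under either version. We consider a single user. Our positive results extend to any fixed number of users with known horizons by running one copy per user.

\begin{definition}
For a class $\mathcal C$, let $\alpha_d(\mathcal C)$ be the supremum of those $\alpha$ for which some learner has $\E\mathcal R_\alpha\le o(T)$, uniformly over ground sets, kernels and objectives satisfying Assumption~\ref{ass}. Define $\hp_d(\mathcal C)$ in the same way with $\E\max\{\mathcal R_\alp, 0\}$ in place of $\E\mathcal R_\alpha$.
\end{definition}

The second criterion asks for sublinear regret with probability tending to one, and $\hp_d\le\alpha_d$. Asymptotics in $T$ hide constants depending on $d$ and the class. Asymptotics in $d$ hide constants depending only on the class.

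\begin{vignette}[Two series]
A viewer has time for $T$ episodes and a choice of two series, each of length $T$. Their first halves are equally rewarding, but only one second half is. Two hypotheses describe this viewer, so a kernel of rank two suffices. Yet no feedback distinguishes them until half the budget is spent.
\end{vignette}

\section{Offline Progress and Its Robustness}\label{sec:tools}

Draw independent thresholds $\xi_v$ uniformly from $(0,1)$. For $x\in[0,1]^V$ and a set function $u$, define
\[
S(x)=\{v:\xi_v\le x_v\},\qquad u[x]=\frac1T\,\E\,u(S(x)).
\]
To \emph{follow} a set $O$ of size $T$ for time $\delta$ is to move from $x$ to $x+\delta\one_O$. Our first lemma measures the resulting progress. Put
\[
\rho(\delta)=\frac{1-\kappa^g}{1-\kappa^g\delta}.
\]

\begin{lemma}\label{lem:progress}
Let $x$ and $y=x+\delta\one_O$ lie in $[0,1]^V$, with $\delta\ge0$.
\begin{enumerate}
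\item[(i)] If $h\in\WS$ and $U\le h(O)/T$, then $U-h[y]\le(1-\delta)^\gamma(U-h[x])$.
\item[(ii)] If $g\in\SUP$ and $\kappa^g<1$, then $g[y]-g[x]\ge g[\delta\one_O]\ge\delta\rho(\delta)\,g(O)/T$.
\end{enumerate}
\end{lemma}

Both bounds are superlinear in $\delta$, apart from the linear cases $\gamma=1$ and $\kappa^g=0$. Even for $\gamma=1$, one long step shrinks the gap by $1-\delta$, whereas many short steps guarantee only $e^{-\delta}$. A learner therefore benefits from changing its target rarely.

Fix constants $n,N$ and a list of $T^{O(1)}$ sets of size $T$. A \emph{path} $(x_t)_{0\le t\le1}$ starts at $0$, advances in time steps of $1/(NT)$, and has at most $n$ \emph{segments}, each following one listed set.

\begin{lemma}\label{lem:simulate}
There is $\eta=O(\sqrt{\log T/T})$ with the following property. A learner can steer a path adaptively and obtain a reading $Y_t$ at each step so that, with probability at least $1-1/T$,
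\[
|Y_t-h[x_t]|\le\eta-1/T\ \text{ for all }t,\qquad h(S_T)\ge T\,h[x_1]-2\eta T.
\]
Under separate feedback this holds for both $f$ and $g$, with one reading for each.
\end{lemma}

Let $\mathcal H$ be the space of normalized set functions whose gains lie in the RKHS, with the RKHS norm. It has dimension at most $d$. Since $|u(v\mid S)|\le\|u\|$, each map $u\mapsto u[x_t]$ is a linear functional of norm at most $1$.

Take a maximal $1/T$-separated subset of the objectives compatible with the learner's prior knowledge, and call its members \emph{hypotheses}. For $\BP$ these are pairs, and distance is the larger of the two distances. There are at most $(2T+1)^{2d}$ hypotheses. For each hypothesis $h'$, fix a maximizer $O(h')$ of size $T$; these sets form our list. Let $h^\circ$ be a hypothesis nearest to the truth, and put
\[
U=h^\circ(O(h^\circ))/T\ge(\OPT-2)/T.
\]
By Lemma~\ref{lem:simulate}, it suffices to compare $h^\circ[x_1]$ with $U$.

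Set $\eps=\eta+2((d+1)!\,\eta)^{1/(d+1)}=o(1)$. A hypothesis $h'$ is \emph{consistent} if $|h'[x_s]-Y_s|\le\eta$ for all readings so far. It is \emph{refuted} at time $t$ if $|h'[x_t]-Y_t|>\eps$. Under separate feedback, consistency concerns both readings, and either reading can refute.

\begin{lemma}\label{lem:refute}
Suppose a learner adopts a consistent hypothesis at the start of every segment and ends the segment no later than its refutation. On the event of Lemma~\ref{lem:simulate}:
\begin{enumerate}
\item[(i)] $h^\circ$ is always consistent, and the adopted hypothesis satisfies $|h'[x_t]-h^\circ[x_t]|=O(\eps)$ throughout its segment (for each part, under separate feedback);
\item[(ii)] there are at most $d$ refutations, or $2d$ under separate feedback;
\item[(iii)] under single feedback, if $Y_{t_0}>\eps$, then at most $d-1$ of the hypotheses adopted from time $t_0$ on are refuted.
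\end{enumerate}
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:tools}. If a learner runs out of segments or of consistent hypotheses, it keeps following its current set. This happens only outside the event of Lemma~\ref{lem:simulate} and adds $O(1)$ to the expected regret.

\section{Exact Factors under Single Feedback}

\subsection{Algorithm}

\begin{algo}\label{alg}
Adopt a consistent hypothesis $h'$ with the largest value $h'(O(h'))$, and follow $O(h')$. Choose again after each refutation, and also at the first time $t_0$ at which $Y_t>\eps$.
\end{algo}

The extra choice at $t_0$ ensures that one of the $d$ dimensions is learned almost immediately. The rest of the horizon is then divided into at most $d$ segments.

\subsection{Theoretical guarantee and matching lower bound}

\begin{theorem}\label{thm:exact}
For all $d\ge1$, $\kappa_f\in[0,1]$, $\kappa^g\in[0,1)$ and $\gamma\in(0,1]$,
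\[
\hp_d(\SM)=1-\kappa_f\Big(1-\frac1d\Big)^{d},\quad
\hp_d(\SUP)=\frac{1-\kappa^g}{1-\kappa^g/d},\quad
\hp_d(\WS)=1-\Big(1-\frac1d\Big)^{\gamma d}.
\]
Algorithm~\ref{alg} attains each of these factors.
\end{theorem}

The impossibility half is the next lemma, proved in Appendix~\ref{app:groups} by extending the vignette to $d$ series.

\begin{lemma}\label{lem:groups}
For $d\ge2$, the three expressions in Theorem~\ref{thm:exact} are upper bounds on $\hp_d$, including when $\kappa^g=1$. Moreover, $\alpha_d(\SUP)\le\rho(1/n)+(n-1)/d$ for every integer $n\ge2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $d=1$ the upper bound of $1$ is trivial, so only achievability remains. By Lemma~\ref{lem:refute}, there are at most $d+2$ segments. Each follows a set of value at least $UT$ under its hypothesis. We claim that after segments of lengths $\delta_1,\dots,\delta_j$, with total length $t$,
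\begin{equation}\label{eq:phi}
h^\circ[x_t]\ge U\Phi-O(\eps),\qquad
\Phi=\begin{cases}
1-\prod_i(1-\delta_i)^\gamma&\text{for }\WS,\\
\sum_i\delta_i\rho(\delta_i)&\text{for }\SUP,\\
(1-\kappa_f)t+\kappa_f\big(1-\prod_i(1-\delta_i)\big)&\text{for }\SM.
\end{cases}
\end{equation}
For $\WS$ and $\SUP$, apply Lemma~\ref{lem:progress} to the hypothesis of each segment, and transfer the result to $h^\circ$ by Lemma~\ref{lem:refute}(i).

For $\SM$, every followed set has $l_1(O)\ge(1-\kappa_f)UT$, so $l_1[x_t]\ge(1-\kappa_f)Ut$. Lemma~\ref{lem:progress}(i), applied to $f'-l_1$ with $\gamma=1$, gives
\[
f'[x_{t+\delta}]-f'[x_t]\ge\delta\big(U-f'[x_t]+l_1[x_t]\big).
\]
Hence $z_t=f^\circ[x_t]-(1-\kappa_f)Ut$ satisfies $\kappa_fU-z_{t+\delta}\le(1-\delta)(\kappa_fU-z_t)+O(\eps)$. Iterating proves~\eqref{eq:phi}.

If $U\le\sqrt\eps$, the regret is $o(T)$ whatever the learner does. Otherwise, put $t_0=1$ if no reading exceeds $\eps$. In each case $\Phi\ge ct$ for a constant $c>0$, while $h^\circ[x_{t_0}]=O(\eps)$. Thus $t_0=O(\sqrt\eps)=o(1)$.

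By Lemma~\ref{lem:refute}(iii), at most $d$ segments cover the remaining time. Put $\bar\delta=(1-t_0)/d$. The AM--GM inequality gives $\prod_i(1-\delta_i)\le(1-\bar\delta)^d$. Convexity of $\delta\rho(\delta)$ gives $\sum_i\delta_i\rho(\delta_i)\ge d\bar\delta\rho(\bar\delta)$. Since $\bar\delta\to1/d$, the theorem follows from~\eqref{eq:phi}.
\end{proof}

Finite rank is needed for the exact constants, but some improvement is available without it.

\begin{proposition}\label{prop:general}
Replace the rank bound in Assumption~\ref{ass} by the condition that $\log_2\det(I+K)<n$ for the Gram matrix $K$ of any $T$ inputs, where $n\ge2$ is a known integer. For $h\in\WS$, some learner achieves, with probability at least $1-1/T$,
\[
h(S_T)\ge\big(1-(1-1/n)^{\gamma n}\big)\OPT-Cn^{3/2}\sqrt{T\log(2T)},
\]
where $C$ is an absolute constant.
\end{proposition}

The proof is in Appendix~\ref{app:general}. For a Gaussian kernel on a fixed compact domain, $n$ can be taken polylogarithmic in $T$~\cite{SKKS}. If also $\OPT=\Omega(T)$, the regret against $1-e^{-\gamma}$ is negative, with magnitude at least $T/\mathrm{polylog}\,T$.

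\section{Three Regimes under Separate Feedback}

Let $\alpha_\infty=\min\{1-\kappa_f/e,\,1-\kappa^g\}$ be the factor of~\cite[Theorem 2]{NSRFB}.

\begin{theorem}\label{thm:bp}
Fix $(\kappa_f,\kappa^g)\in[0,1]^2$ other than $(0,0)$.
\begin{enumerate}
\item[(a)] If $\kappa^g\le\kappa_f/e$, then $\alpha_d(\BP)=\alpha_\infty+\Theta(1/d)$.
\item[(b)] If $\kappa_f/e<\kappa^g<1$, then $\alpha_d(\BP)=\alpha_\infty+\Theta(1/\sqrt d)$.
\item[(c)] If $\kappa^g=1$, then $\alpha_d(\BP)=1/d$.
\end{enumerate}
In cases (a) and (b), $\hp_d(\BP)=\alpha_\infty+\Theta(1/d)$. In case (c), $\hp_d(\BP)=0$ for $d\ge2$.
\end{theorem}

\subsection{Two algorithms}

The first learner combines optimism with distortion weights that are constant on each of $N$ time slots. We describe it in Appendix~\ref{app:slots}.

\begin{lemma}\label{lem:slots}
Let $\kappa^g<1$ and $N\ge2$. There is a learner such that every $\BP$ instance has a set $O$ of size $T$ with $h(O)\ge\OPT-4$ and, with probability at least $1-1/T$,
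\[
h(S_T)\ge\big(1-\kappa_f(1-1/N)^N\big)f(O)+\rho(1/N)\,g(O)-\frac{2d}{N^2}\,h(O)-o(T).
\]
\end{lemma}

The second learner tests random candidate sets and commits to the best one. We describe it in Appendix~\ref{app:test}. It draws its candidates from an optimal design. By the Kiefer--Wolfowitz theorem~\cite{KW}, for finitely many linear functionals $\lambda_i$ on a space of dimension at most $d$, there is a distribution $\pi$ such that
\begin{equation}\label{eq:kw}
\max_i\lambda_i(u)^2\le d\;\E_{i\sim\pi}\lambda_i(u)^2\qquad\text{for all }u.
\end{equation}

\begin{lemma}\label{lem:test}
Let $0<\kappa^g<1$ and $n=\lceil6\sqrt d\,\rceil$. For the class $\SUP$, some learner achieves
\[
\E\,g(S_T)\ge\Big(\beta+\frac{\beta\kappa^g}{8n}\Big)\OPT-o(T).
\]
\end{lemma}

\subsection{Lower bound and proof of the theorem}

A hard instance with only $d$ candidates lets a randomized learner gain about $1/\sqrt d$ by testing $\sqrt d$ of them. Lemma~\ref{lem:test} shows that no supermodular instance prevents such a gain. A submodular instance can. It has exponentially many candidates, each test reveals only one linear measurement, and a partly correct candidate is worth no more than an even spread over all of them. Appendix~\ref{app:code} gives the construction.

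\begin{lemma}\label{lem:code}
$\alpha_d(\SM)\le1-\kappa_f/e+O(1/d)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
The class $\BP$ contains $\SM$ and $\SUP$. Lemma~\ref{lem:code} gives the upper bound in (a). Lemma~\ref{lem:groups} gives the upper bounds on $\hp_d$, and those in (b) and (c) with $n=\lceil\sqrt d\,\rceil$ and $n=2$ respectively.

Suppose $\kappa^g<1$. We have $(1-1/N)^N\le e^{-1-1/(2N)}$ and $\rho(1/N)\ge\beta+\beta\kappa^g/N$. So the coefficients of $f(O)$ and $g(O)$ in Lemma~\ref{lem:slots} are both at least $\alpha_\infty+c/N$, for some $c\in(0,1]$ depending only on the curvatures. (If one curvature is zero, its coefficient is $1>\alpha_\infty$.) Taking $N=\lceil4d/c\rceil$ gives $\hp_d(\BP)\ge\alpha_\infty+c/(2N)$. This completes (a) and the claims about $\hp_d$.

For (b), let $p=(\kappa^g-\kappa_f/e)/2$. With probability $p$, run Lemma~\ref{lem:test} on $g$ alone. Otherwise run Lemma~\ref{lem:slots}. Since $(1-p)(1-\kappa_f/e)\ge\beta+p$, the expected value is at least
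\[
(\beta+p)f(O)+\Big(\beta+\frac{p\beta\kappa^g}{8\lceil6\sqrt d\,\rceil}\Big)g(O)-\frac{2d}{N^2}h(O)-o(T).
\]
A sufficiently large constant $N$ proves (b).

For (c), apply~\eqref{eq:kw} to the functionals $u\mapsto u(S)$ on $\mathcal H$ with $|S|=T$, and play a set drawn from $\pi$. Since $0\le h(S)\le\OPT$, we get $\OPT^2\le d\,\E h(S)^2\le d\,\OPT\,\E h(S)$.
\end{proof}

The expectation entries for $\SM$ and $\SUP$ in Table~\ref{tab} follow from Theorem~\ref{thm:exact} and Lemmas~\ref{lem:groups}, \ref{lem:test} and~\ref{lem:code}.

\section{Discussion}

For expected regret, each factor of~\cite{NSRFB} listed in Table~\ref{tab} can be improved at every finite rank. For BP objectives the possible improvement vanishes as the rank grows, even with unlimited computation and exact feedback. Its order is determined by which of the two curvatures limits the offline factor.

\paragraph{Limitations and Future Work.}
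Our learners enumerate hypotheses and solve offline problems exactly, so they are not efficient. Some such power is necessary, because a rank-one kernel can encode any offline instance. At the exact factors of Theorem~\ref{thm:exact} we prove only $o(T)$ regret and do not determine the best rate. We also leave open the expected-regret factor for weakly submodular objectives, the effect of generalized curvature, and the dependence on rank for BP objectives under single feedback.

\appendix

\section{Proofs from Section~\ref{sec:tools}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
(i) Let $p(s)=h[x+s\one_O]$ and $S=S(x+s\one_O)$. Items of $S$ have gain zero, so for $s<\delta$,
\[
p'(s)=\frac1T\sum_{v\in O}\frac{\E\,h(v\mid S)}{1-x_v-s}
\ge\frac{\gamma\,\E\,h(O\mid S)}{T(1-s)}
\ge\frac{\gamma\,(U-p(s))}{1-s}.
\]
Hence $(U-p(s))(1-s)^{-\gamma}$ is nonincreasing. The claim follows by continuity.

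(ii) The partial derivative of $g[\cdot]$ in $x_v$ is nondecreasing in $x$ and lies between $g(v)/T$ and $g(v)/(\beta T)$. Its monotonicity gives the first inequality. Let $p(s)=g[s\one_O]$ and $\ell=\sum_{v\in O}g(v)/T$. Then $p(\delta)\ge\delta\ell$ and $p(1)\le p(\delta)+(1-\delta)\ell/\beta$. Eliminating $\ell$ gives $p(\delta)\ge\delta\rho(\delta)p(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
The learner draws the thresholds and selects each item when it enters $S(x_t)$. The reading $Y_t$ is the sum of all feedback so far, divided by $T$. For the moment, allow it to exceed its budget. It then selects at most $nT$ items.

Only $T^{O(1)}$ points $x$ lie on any path, and each has at most $nT$ nonzero coordinates. Changing one threshold changes $h(S(x))$ and $|S(x)|$ by at most $1$. By McDiarmid's inequality and a union bound, with probability at least $1-1/(2T)$ both are within $O(\sqrt{T\log T})$ of their means at all these points. With the same probability, the first $nT$ partial sums of the noise are all $O(\sqrt{T\log T})$. These events cover every adaptive choice of path.

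The mean of $|S(x_1)|$ is $T$. Stopping after $T$ selections therefore loses $O(\sqrt{T\log T})$ in value, and padding a shorter run loses nothing. Under separate feedback, apply the argument to each part.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refute}]
We have $|Y_t-h^\circ[x_t]|\le\eta$, and one step changes any $u[x_t]$ by at most $\|u\|/T$. This proves (i).

For (ii), suppose that $h_1,\dots,h_{d+1}$ are refuted at times $t_1<\dots<t_{d+1}$. Let $A_{ij}=(h_i-h^\circ)[x_{t_j}]$. This matrix has rank at most $d$, and all entries have magnitude at most $2$. Consistency gives $|A_{ij}|\le2\eta$ for $j<i$, and refutation gives $|A_{ii}|>\eps-\eta$. Every permutation other than the identity uses an entry below the diagonal. Expanding $\det A=0$ therefore yields
\[
(\eps-\eta)^{d+1}<\prod_i|A_{ii}|\le(d+1)!\,2^{d+1}\eta,
\]
contrary to the definition of $\eps$. Under separate feedback, count the refutations of each part in this way.

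For (iii), use the same matrix with the zero function as $h_1$ and $t_0$ as its refutation time. The first row requires no consistency condition.
\end{proof}

\section{Proofs of the Lower Bounds}

We use one observation throughout. Suppose at most $d$ set functions have gains $\Delta_i$ bounded by a constant $C$ independent of $T$. The kernel $(dC^2)^{-1}\sum_i\Delta_i\otimes\Delta_i$ has rank at most $d$ and diagonal at most $1$. A linear combination with coefficient vector $c$ has norm at most $C\sqrt d\,\|c\|_2$. Thus any family of combinations with bounded coefficients satisfies Assumption~\ref{ass} after multiplication by a constant independent of $T$. This scaling affects none of the arguments below, and we omit it.

In every construction, $V$ is a disjoint union of groups $V_j$ of size $T$. In this appendix, $x_j=|S\cap V_j|/T$.

\subsection{Proof of Lemma~\ref{lem:groups}}\label{app:groups}

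Use $d$ groups.

\paragraph{Submodular and weakly submodular objectives.}
Fix $0<\zeta\le1/2$, let $T\ge1/\zeta$, and define
\[
F_0=1-\prod_{j}\big(1-\min\{x_j,\tfrac1d\}\big),\qquad
F_i=1-\big(1-\min\{x_i,1-\zeta\}\big)\prod_{j\ne i}\big(1-\min\{x_j,\tfrac1d\}\big).
\]
Their partial derivatives are nonnegative and nonincreasing in every coordinate, so they are monotone submodular. Also $F_0\le1-(1-1/d)^d$ and $F_i(V_i)=1-\zeta$, and $F_i=F_0$ whenever $x_i\le1/d$.

For $\SM$, let $h_i=\kappa_fTF_i+(1-\kappa_f)|S|$. Its gains are at most $1$, and $h_i(v\mid V\setminus v)=1-\kappa_f$. So it belongs to the class, and $l_1$ does not depend on $i$.

For $\WS$, let $h_i=T(1-(1-F_i)^\gamma)$. If $R=1-F_i(S)$, then adding a set that raises $F_i$ by $p$ raises $h_i/T$ by
\[
R^\gamma-(R-p)^\gamma\in[\gamma R^{\gamma-1}p,\;R^{\gamma-1}p].
\]
Together with submodularity of $F_i$, this gives submodularity ratio at least $\gamma$. Since $R\ge\zeta/e$, the gains are at most $e/\zeta$.

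Give the learner the kernel built from $h_1,\dots,h_d$, and run it on feedback from $h_0$. At the end, some group has $x_i\le1/d$. Hence a fixed $i$ has this property with probability at least $1/d$. On that event the run on $h_i$, with the same noise and internal randomness, is identical. Its ratio to the optimum is at most
\[
\frac{1-\kappa_f(1-1/d)^d}{1-\kappa_f\zeta}\quad\text{for }\SM,\qquad
\frac{1-(1-1/d)^{\gamma d}}{1-\zeta^\gamma}\quad\text{for }\WS.
\]
For any larger $\alpha$, the regret is $\Omega(T)$ with probability at least $1/d$. Now let $\zeta\to0$.

\paragraph{Supermodular objectives.}
Let $g_0=\beta|S|$ and $g_i=g_0+\kappa^gT\max\{x_i-1/n,0\}$. Then $g_i\in\SUP$ and $\OPT=T(1-\kappa^g/n)$. In a run on feedback from $g_0$, at most $n-1$ groups end with $x_i>1/n$. So for some $i$ this has probability at most $(n-1)/d$. Outside that event the run on $g_i$ is identical and has value $\beta T=\rho(1/n)\OPT$. This bounds $\alpha_d(\SUP)$. Taking $n=d$ bounds $\hp_d(\SUP)$.\qed

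\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

We may assume that $d$ is large. Put $k=\lfloor(d-2)/18\rfloor$, $n=\lfloor k/1000\rfloor$ and $\delta=1/n$. There is one group for each word $s\in\{1,\dots,18\}^k$. We identify a word with its indicator vector in $\{0,1\}^{18k}$, so that $\langle s,s'\rangle$ counts agreements.

\paragraph{Step 1: a family that is affine in its parameters.}
Assign a number $A_s\in[1/2,1]$ to each word. Let $w_s(r)=1$ for $r\le\delta$ and $w_s(r)=A_s$ for $r>\delta$. With independent $r_s$ uniform on $(0,1)$, call group $s$ \emph{hit} if $r_s\le x_s$, and define
\[
F_A(x)=\E\min\Big\{1,\sum_{s\text{ hit}}w_s(r_s)\Big\}.
\]
Let $W$ be the total weight of the hit groups other than $s$. The derivative of $F_A$ in $x_s$ is $\E\min\{w_s(x_s),(1-W)^+\}$. It lies in $[0,1]$ and is nonincreasing in every coordinate. Hence $F_A$ is monotone submodular.

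Any two weights sum to at least $1$, so
\begin{equation}\label{eq:affine}
F_A(x)=1-\prod_s(1-x_s)-\sum_s(1-A_s)(x_s-\delta)^+\prod_{s'\ne s}(1-x_{s'}).
\end{equation}
This is affine in $A$. Call a group \emph{deep} if $x_s>\delta$. Then~\eqref{eq:affine} involves $A_s$ only for deep groups.

The objective is $f_A=\kappa_fTF_A+(1-\kappa_f)|S|$. Its gains are at most $1$. Two full groups already give $F_A=1$, so $f_A(v\mid V\setminus v)=1-\kappa_f$. Thus $f_A\in\SM$, and $l_1$ does not depend on $A$.

\paragraph{Step 2: only a good deep group helps.}
Suppose that $\sum_sx_s\le1$ and that every deep group has $A_s\le1-1/e$. We show that
\begin{equation}\label{eq:value}
F_A(x)\le1-e^{-1/(1-\delta)}.
\end{equation}
Let $y=\sum_s\min\{x_s,\delta\}/(1-\delta)$ and $z=\sum_s(x_s-\delta)^+/(1-\delta)$. Then $z\le1$ and $y+z\le1/(1-\delta)$. The event that $r_s>\min\{x_s,\delta\}$ for all $s$ has probability at least $e^{-y}$. Given this event, group $s$ is hit with probability $(x_s-\delta)^+/(1-\delta)$, so the expected total weight is at most $(1-1/e)z$. Therefore
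\[
1-F_A(x)\ge e^{-y}\big(1-(1-1/e)z\big)\ge e^{-y-z},
\]
where the last step uses convexity of $e^{-z}$ on $[0,1]$. This proves~\eqref{eq:value}.

\paragraph{Step 3: a random member of a $d$-dimensional space.}
Draw a uniform word $s^*$ and an independent standard Gaussian vector $Z\in\mathbb R^{18k}$, and put $\theta=144s^*+Z$. The event $\mathcal E=\{\|Z\|\le6\sqrt k\}$ has probability at least $1/2$ by Markov's inequality. On $\mathcal E$ we have $\|\theta\|\le150\sqrt k$ and $|\langle s,Z\rangle|\le6k$ for every word $s$. Conditionally on $\mathcal E$, define
\[
Q=\big\lceil\max_s\langle s,\theta\rangle\big\rceil+6k\in[144k,156k],\qquad
A_s=\frac12+\frac{\langle s,\theta\rangle+6k}{2Q}\in[\tfrac12,1].
\]
Then $\max_sA_s\ge1-1/k$. Selecting the corresponding group gives $\OPT\ge(1-1/k)T$. On the other hand,
\begin{equation}\label{eq:agree}
\langle s,s^*\rangle\le k/6\quad\Longrightarrow\quad A_s\le\frac12+\frac{36k}{288k}=\frac58<1-\frac1e.
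\end{equation}

Consider the $18k+2\le d$ assignments $A_s\equiv1/2$, $A_s\equiv1$, and $A_s=(1+s_j)/2$ for $j\le18k$, where $s_j$ is a coordinate of the indicator vector. Our random $A$ is an affine combination of these, with coefficients bounded independently of $T$. By~\eqref{eq:affine}, $f_A$ is the same combination of their objectives. So one kernel of rank at most $d$ serves all outcomes.

\paragraph{Step 4: no learner finds a good group.}
Fix the feedback noise, the learner's randomness, and one of the $12k+1$ possible values of $Q$. Using this value, simulate the learner through~\eqref{eq:affine}, querying $\langle s,\theta\rangle$ when group $s$ becomes deep. Fewer than $n$ groups become deep.

Discard linearly dependent queries, orthonormalize the others as they arrive, and pad. The simulation then makes exactly $n$ adaptive orthonormal queries to $\theta$. Their answers $a\in\mathbb R^n$ determine the list of deep groups.

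We estimate probabilities without conditioning on $\mathcal E$. Given $s^*$ and the earlier answers, each answer is Gaussian with variance $1$. Hence the density of $a$ given $s^*$ is at most $(2\pi)^{-n/2}$. For a fixed word $s$, the agreement $\langle s,s^*\rangle$ is binomial with parameters $k$ and $1/18$. By Hoeffding's inequality, it exceeds $k/6$ with probability at most $e^{-2k/81}$. So for each fixed $a$, the fraction of words $s^*$ that agree with some listed word in more than $k/6$ places is at most $ne^{-2k/81}$.

On $\mathcal E$ we have $\|a\|\le150\sqrt k$, and the ball of this radius in $\mathbb R^n$ has volume at most $(2\pi e\,150^2k/n)^{n/2}$. Integrate over this ball, sum over the values of $Q$, and divide by $\Pr(\mathcal E)$. Given $\mathcal E$, the probability that some deep group has agreement above $k/6$ is at most
\[
2(12k+1)\,n\,\Big(\frac{150^2e\,k}{n}\Big)^{n/2}e^{-2k/81}=e^{-\Omega(k)}.
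\]
The last step holds because $n\le k/1000$ makes the power at most $e^{k/100}$.

By~\eqref{eq:value} and~\eqref{eq:agree}, some fixed $A$ therefore has
\[
\E f_A(S_T)\le T\big(1-\kappa_fe^{-1/(1-\delta)}+e^{-\Omega(k)}\big),\qquad \OPT\ge(1-1/k)T.
\]
Both $\delta$ and $1/k$ are $O(1/d)$, which proves the lemma.\qed

\section{Proofs of the Remaining Guarantees}

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

We work directly with sets. Let $Y_t$ now denote the sum of the first $t$ observations, and put $b=2\sqrt{T\log(2T)}$. With probability at least $1-1/T$, we have $|Y_t-h(S_t)|\le b$ for all $t$.

At the start of a phase, consider the functions in $\WS$ of norm at most $1$ that satisfy this inequality at all past times. They form a compact set. Adopt one, $h'$, with the largest optimum. Select greedily for $h'$ among the unselected items of its optimal set, or arbitrarily if none remain. End the phase when $|h'(S_t)-Y_t|>(3\sqrt n+1)b$.

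Suppose that $n$ phases end in this way, at times $t_1<\dots<t_n$. Let $\psi_t$ be the kernel feature of round $t$, let $\Psi_i=\sum_{t\le t_i}\psi_t$, and let $\Lambda_i=nT\,I+\sum_{j<i}\Psi_j\Psi_j^\top$. The error $u_i=h_i-h$ of the $i$th hypothesis satisfies
\[
\|u_i\|_{\Lambda_i}^2\le4nT+4nb^2\le8nb^2,\qquad\langle u_i,\Psi_i\rangle^2>9nb^2.
\]
By Cauchy--Schwarz, $\Psi_i^\top\Lambda_i^{-1}\Psi_i\ge1$, so $\det(\Lambda_{n+1}/(nT))\ge2^n$. But $\Psi_j\Psi_j^\top\preceq T\sum_t\psi_t\psi_t^\top$, so this determinant is at most $\det(I+K)<2^n$. Hence there are at most $n$ phases.

After $j$ steps of a phase, at most $r=T-j$ items of its target remain. The next step multiplies $(\OPT-h'(S))^+$ by at most $1-\gamma/r\le(r/(r+1))^\gamma$. A phase of length $s$ thus multiplies it by at most $(1-s/(T+1))^\gamma$. Replacing $h'$ by $h$ costs $O(\sqrt n\,b)$ per phase. By AM--GM, the product of the factors is at most
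\[
\Big(1-\frac{T}{n(T+1)}\Big)^{\gamma n}\le\Big(1-\frac1n\Big)^{\gamma n}+\frac2T.
\]
Since $\OPT\le T$, the proposition follows.\qed

\subsection{Proof of Lemma~\ref{lem:slots}}\label{app:slots}

Divide $[0,1]$ into $N$ equal slots, and let $w_i=(1-1/N)^{N-i}$. In slot $i$, give a hypothesis $(f',g')$ with maximizer $O'$ the score
\[
\frac1T\big(w_if_1'(O')+l_1(O')+\rho(1/N)\,g'(O')\big).
\]
At the start of each slot and after each refutation, adopt a consistent hypothesis of largest score and follow its maximizer. There are at most $N+2d$ segments.

Let $O=O(h^\circ)$, so that $h(O)\ge\OPT-4$. Let $\sigma_i\le U$ be the score of $h^\circ$ in slot $i$, and define
\[
\Pi_i=w_if_1^\circ[x_{i/N}]+l_1[x_{i/N}]+g^\circ[x_{i/N}].
\]
Suppose slot $i$ has segments of lengths $\delta_j$, and let $a_j=f_1'(O')/T$ for the hypothesis of segment $j$. By Lemmas~\ref{lem:progress}(i) and~\ref{lem:refute}(i), and since $\prod_j(1-\delta_j)\ge1-1/N$,
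\[
f_1^\circ[x_{i/N}]\ge\Big(1-\frac1N\Big)f_1^\circ[x_{(i-1)/N}]+\sum_j\delta_ja_j\prod_{j'>j}(1-\delta_{j'})-O(\eps).
\]
In segment $j$, the term $l_1$ grows by $\delta_jl_1(O')/T$, and $g^\circ$ grows by at least $\delta_j\rho(\delta_j)g'(O')/T-O(\eps)$.

If the slot has one segment, these bounds give $\Pi_i-\Pi_{i-1}\ge\sigma_i/N-O(\eps)$. Otherwise, use $\prod_{j'>j}(1-\delta_{j'})\ge1-1/N$ and $\rho(\delta_j)\ge\beta\ge(1-1/N)\rho(1/N)$ to get
\[
\Pi_i-\Pi_{i-1}\ge(1-1/N)\sigma_i/N-O(\eps).
\]
At most $2d$ slots are of the second kind. Hence
\[
h^\circ[x_1]=\Pi_N\ge\frac1N\sum_{i=1}^N\sigma_i-\frac{2dU}{N^2}-O(\eps).
\]
Finally, $\frac1N\sum_{i=1}^Nw_i=1-(1-1/N)^N$ and $f_1^\circ(O)\le\kappa_ff^\circ(O)$.\qed

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

\paragraph{Learning the singleton values.}
Write $g(v\mid S)=\langle\theta,\psi(S,v)\rangle$ with $\theta,\psi$ in the unit ball of $\mathbb R^d$. Let $\Lambda_t=I+\sum_{s<t}\psi_s\psi_s^\top$, and let $\hat\theta_t$ be the ridge estimate. By~\cite[Theorem 2 and Lemma 11]{APS}, with probability at least $1-1/T$,
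\[
|\langle\hat\theta_t-\theta,\psi\rangle|\le O(\sqrt{\log T})\,\|\psi\|_{\Lambda_t^{-1}}\ \text{ for all }t\le T\text{ and }\psi,
\qquad\sum_{t\le T}\|\psi_t\|_{\Lambda_t^{-1}}^2\le2d\log(1+T).
\]
Select an item whose current feature has $\|\psi\|_{\Lambda_t^{-1}}>T^{-1/4}$ for as long as one exists. This stops after $o(T)$ rounds, at a set $S_0$ where every gain is known to within $o(1)$.

Replace $g$ by $g(\cdot\mid S_0)$ and $T$ by $T-|S_0|$. This preserves the class and Assumption~\ref{ass}, and it costs $o(T)$. We may thus assume that the learner knows numbers $\ell(v)\ge0$ with $|\ell(v)-g(v)|\le\eta'$, where $0<\eta'=o(1)$. We build the hypotheses from objectives with this property.

\paragraph{Candidates.}
Let $O_0$ maximize $\ell(O)=\sum_{v\in O}\ell(v)$ over sets of size $T$, and add it to the list. Put
\[
L=\ell(O_0)/T+\eta',\qquad M=(1/\beta-1)L,\qquad\delta=\frac1{2n}.
\]
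For $u\in\mathcal H$ and $|O|=T$, define the linear functionals
\[
\ell_O(u)=\frac1T\sum_{v\in O}u(v),\qquad A_O(u)=\frac{u[\delta\one_O]/\delta-\ell_O(u)}{M}.
\]
Every hypothesis $g'$ has $\ell_O(g')\le L$. The function $p(s)=g'[s\one_O]-s\,\ell_O(g')$ therefore has derivative in $[0,M]$. It follows that $A_O(g')\in[0,1]$ and $U\le L+M=L/\beta$. In particular, $M\ge\kappa^gU$.

Call $g'$ \emph{critical} if $g'(O(g'))/T\ge L+(1-\delta/2)M$, and then call $O=O(g')$ a \emph{candidate}. For such a pair, $p(1)\ge(1-\delta/2)M$, so $p(\delta)\ge\delta M/2$. Also $\ell_O(g')\ge\beta g'(O)/T$. Hence
\begin{equation}\label{eq:candidate}
A_O(g')\ge\frac12,\qquad\ell_O(g^\circ)\ge L-\frac{\beta\delta M}{2}-2\eta'.
\end{equation}

\paragraph{The learner.}
With probability $1/2$, or always if there are no candidates, follow $O_0$ throughout. This gives value at least $L-2\eta'$.

Otherwise, apply~\eqref{eq:kw} to the functionals $A_O$ of the candidates, and draw $O_1,\dots,O_n$ independently from $\pi$. Follow each for time $\delta$. For the remaining time $1/2$, follow the one whose reading increased most.

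Partial derivatives of $g^\circ[\cdot]$ are nondecreasing. So test $i$ has average rate at least $\ell_{O_i}(g^\circ)+MA_{O_i}(g^\circ)$, and following the same set later is at least as good as its test. By~\eqref{eq:candidate}, averaging the two branches gives
\begin{equation}\label{eq:test}
\E\,g^\circ[x_1]\ge L-\frac{\beta\delta M}{4}+\frac M4\,\E\max_iA_{O_i}(g^\circ)-o(1),
\end{equation}
where the maximum is zero if there are no candidates.

\paragraph{Analysis.}
If $g^\circ$ is not critical, then $\beta U<L-\beta\delta M/2$. So the right side of~\eqref{eq:test} is at least $\beta U+\beta\delta M/4-o(1)$.

If $g^\circ$ is critical, let $A=A_O(g^\circ)$ with $O\sim\pi$. By~\eqref{eq:kw} and~\eqref{eq:candidate}, $\E A^2\ge1/(4d)$. Put
\[
q(a)=\Pr(A>a),\qquad \tau=\inf\{a\ge0:q(a)\le1/n\},\qquad J=\int_\tau^1q(a)\,da.
\]
Then $\E A^2\le\tau^2+2J$, so either $\tau^2\ge1/(8d)$ or $J\ge1/(16d)$. Since $n\ge6\sqrt d$, in both cases
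\[
\E\max_iA_{O_i}(g^\circ)=\int_0^1\big(1-(1-q(a))^n\big)da\ge\frac12\int_0^1\min\{1,nq(a)\}\,da=\frac{\tau+nJ}2\ge\frac1n=2\delta.
\]
As $L\ge\beta U$, the right side of~\eqref{eq:test} is again at least $\beta U+\beta\delta M/4-o(1)$. Finally, $\beta\delta M/4\ge\beta\kappa^gU/(8n)$.\qed

\end{document}
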